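# Distribution of Katz centrality on sparse Erdős–Rényi networks and the Anderson transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to a shift, the Katz centralities of a network with adjacency matrix $G$ solve $(1-\alpha G)\mathbf K_s=\mathbf 1$. Bartolucci, Caravelli, Caccioli and Vivo proposed a cavity equation for their distribution on large sparse random graphs. On Erdős–Rényi graphs of fixed mean degree, every fixed $\alpha$ eventually exceeds the inverse spectral radius, so even the existence of a solution is in question. We prove that, for every mean degree $c>1$ and Lebesgue-almost every $\alpha>0$, the cavity equation has a solution if and only if $1/\alpha$ lies outside the essential support of the absolutely continuous spectrum of the Poisson Galton–Watson tree. For almost every $\alpha$, (i) outside this set the Tikhonov-regularized centralities converge to a solution, when first the size diverges and then the regularization is removed, and both tails of the limit are at least of order $1/t$; (ii) inside it they diverge on the giant component, and the unregularized centralities are not tight. For $1/\alpha$ outside a set of finite Lebesgue measure, we prove convergence without regularization, and convergence of the cavity iteration.

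## I. Introduction

Centrality measures rank the nodes of a network, and their distribution on random graphs is the natural baseline for an observed ranking. Katz centrality [1] counts the walks leaving a node, with a factor $\alpha$ for each step. Bartolucci, Caravelli, Caccioli and Vivo [2] used Gaussian belief propagation to derive a recursive distributional equation for it. The equation is meant to describe sparse undirected random graphs as their size $N$ tends to infinity at fixed $\alpha$, and it agrees very well with their simulations.

The rigorous results closest to this prediction rely on a convergent series. This is so for Katz centrality on graphs of growing degree [3, 4], for the local limit of PageRank [5], and for the walk-summability criterion for belief propagation [6]. In the present problem the series converges when $\alpha\lambda_{\max}<1$. For Erdős–Rényi graphs of fixed mean degree, however, $\lambda_{\max}\sim\sqrt{\log N/\log\log N}$ [7]. In the limit that the cavity equation describes, the condition fails for every $\alpha>0$, and $1/\alpha$ lies inside the spectrum of the limiting tree.

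The behaviour of a resolvent inside the spectrum is the subject of Anderson localization. The theory on trees goes back to Abou-Chacra, Anderson and Thouless [8]. Aizenman and Warzel [9] proved criteria for both phases on regular trees with continuously distributed potentials. Arras and Bordenave [10] proved that the Poisson Galton–Watson tree has absolutely continuous spectrum when its mean degree is large. For a positive operator, the analogue of the Katz vector is the localization landscape [11]. Its cavity equations on the Bethe lattice were studied by Tonetti, Cugliandolo and Tarzia [12], who found that the percolation transition of the landscape differs from the Anderson transition.

Here we show that, for almost every $\alpha$, the Anderson transition decides whether the cavity equation of [2] for supercritical Erdős–Rényi graphs can be solved. The main difficulty is that the source $\mathbf 1$ is not square summable. Square summability of the Green function therefore does not control the centrality, which is a sum over exponentially many vertices. Instead of estimating this sum, we show that a large typical centrality, combined with a rare resonance at the root, would violate an exact second-moment identity. In the opposite direction, we exchange small subtrees that have the same Green function but different centralities.

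Several tools are borrowed. Resonances are produced with Li's Fourier decay theorem for Furstenberg measures [13], and counted by a version of the Burton–Keane argument [14]. The use of resonances, quantile scales and branching tail bounds follows ideas of [9]. The exchangeable subtrees are Schwenk's [15].

Section II states the results, and Section III constructs the cavity variables on the limiting tree. Sections IV and V treat the two phases. Section VI removes the regularization for most small $\alpha$, and Section VII lists what remains open.

## II. Katz centrality and the cavity equation

Fix $c>1$. Let $G=G_N$ be the adjacency matrix of the random graph on $N$ vertices with edge probability $c/N$. As in [2], the shifted Katz centrality is
$$\mathbf K_s=(1-\alpha G)^{-1}\mathbf 1 ,$$
and the Katz centrality is $\mathbf K_s-\mathbf 1$. The inverse exists whenever $\alpha$ is transcendental. The Tikhonov regularization is
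$$\mathbf K_s^\varepsilon=\operatorname*{argmin}_{f}\big(\|(1-\alpha G)f-\mathbf 1\|^2+\varepsilon^2\|f\|^2\big)=\operatorname{Re}\,(1-\alpha G+i\varepsilon)^{-1}\mathbf 1 .$$
By Lemma 3 below, for each $\varepsilon>0$ the empirical distribution of its entries converges weakly, in probability, to a deterministic law $P^\varepsilon$.

For Poisson degrees, the two distributional equations of [2] coincide and read
$$(V,\mu)\overset{d}{=}\left(\frac{1}{1-\alpha^2\sum_{\ell=1}^kV_\ell},\ \frac{1+\alpha\sum_{\ell=1}^k\mu_\ell}{1-\alpha^2\sum_{\ell=1}^kV_\ell}\right).\tag{1}$$
Here $k$ is Poisson with mean $c$, and the $(V_\ell,\mu_\ell)$ are copies of $(V,\mu)$, all independent. A *solution* is a probability law on $\mathbb R^2$ for which the denominator is almost surely nonzero and (1) holds. No solution has $V\ge0$: this would force $V\ge1$, and then $k>\alpha^{-2}$ would give a negative value.

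Let $T$ be the Poisson($c$) Galton–Watson tree, with root $o$ and extinction probability $q=e^{-c(1-q)}<1$. Its adjacency operator $G_T$ is almost surely essentially self-adjoint [16]. For $\operatorname{Im}z=\eta>0$, put
$$R(z)=(z-G_T)^{-1},\qquad g=R_{oo},\qquad Y=-\operatorname{Im}g>0 .$$
The essential support of the absolutely continuous spectrum, on the positive axis, is
$$\Sigma=\Big\{E>0:\ \mathbb P\big(\lim_{\eta\downarrow0}Y(E+i\eta)\in(0,\infty)\big)>0\Big\}.$$
We call $\Sigma$ the *extended phase* and its complement the *localized phase*.

**Theorem 1.** *For every $c>1$ and Lebesgue-almost every $\alpha>0$, the following hold.*

*(i) If $1/\alpha\notin\Sigma$, then (1) has a solution $\pi_\alpha$ whose $\mu$-marginal is the weak limit of $P^\varepsilon$ as $\varepsilon\downarrow0$. Moreover,*
$$\liminf_{t\to\infty}t\,\pi_\alpha(\mu>t)>0,\qquad \liminf_{t\to\infty}t\,\pi_\alpha(\mu<-t)>0 .$$

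*(ii) If $1/\alpha\in\Sigma$, then (1) has no solution. As $\varepsilon\downarrow0$, the law $P^\varepsilon$ converges vaguely to the contribution of the finite components, which has mass $q$. The entry of $\mathbf K_s$ at a uniformly chosen vertex is not tight as $N\to\infty$.*

**Theorem 2.** *For every $c>1$ there is a set $\mathcal B\subset(0,\infty)$ of finite Lebesgue measure with the following property. If $1/\alpha\notin\mathcal B$, then $1/\alpha\notin\Sigma$ and the conclusions of Theorem 1(i) hold. In addition, the empirical distribution of $\mathbf K_s$ converges weakly, in probability, to the $\mu$-marginal of $\pi_\alpha$, and the iterates of (1) started from $(V,\mu)=(1,1)$ converge weakly to $\pi_\alpha$.*

The values $\alpha\in(0,a)$ excluded by Theorem 2 have measure $o(a^2)$ as $a\to0$. For large $c$, the set $\Sigma$ has positive measure [10], so both cases of Theorem 1 occur.

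Some exceptional values are unavoidable. If $\alpha^{-2}$ is an integer, a star with $\alpha^{-2}$ leaves makes the denominator in (1) vanish. Such a star is also a component of the graph with probability tending to one.

## III. Cavity method on the limiting tree

For a vertex $x$ of $T$, let $|x|$ be its depth, $x^-$ its parent and $T_x$ its descendant subtree. We write $g_x$, $Y_x$ and so on for the quantities attached to $T_x$. The index $\ell$ runs over the children of $o$. The resolvent identities give
$$g=\frac1{z-\sum_\ell g_\ell},\qquad R_{ox}=\prod_{w\in[o,x]}g_w,\qquad Y=\eta\sum_x|R_{ox}|^2=|g|^2\Big(\eta+\sum_\ell Y_\ell\Big).\tag{2}$$

We use the following standard facts [16–18].

- *Local convergence.* The tree $T$ is the local limit in probability of the graph, and the diagonal resolvent entries at nonreal $z$ converge jointly with it.
- *Mass transport.* For an isomorphism-invariant transport, the expected mass sent by $o$ equals the expected mass it receives. In particular, an almost sure property of the root holds at every vertex.
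- *Zero–one law.* A property that holds for finite trees and passes from $T$ to every $T_\ell$ has probability $q$ or $1$.
- *Many-to-one formula.* An expected sum over $|x|=n$ equals $c^n$ times an expectation for a path $x_0,\dots,x_n$. Independent copies of the forest $(T_\ell)$ are attached to $x_0,\dots,x_{n-1}$, and $T_{x_n}$ is an independent copy of $T$.

We also need
$$c^2q<1.\tag{3}$$
Indeed, $cq<1$ and $cq\,e^{-cq}=ce^{-c}<c^{-1}e^{-1/c}$, because $2\log c<c-1/c$. Since $xe^{-x}$ increases on $(0,1)$, this gives $cq<1/c$.

### A. Complex energies

**Lemma 3.** *There is a function $m(z)$ of $T$, almost surely analytic in the upper half-plane, such that the empirical distribution of $(z-G_N)^{-1}\mathbf 1$ converges in probability to the law of $m(z)$. For some probability measure $\sigma$,*
$$m=g\Big(1+\sum_\ell m_\ell\Big),\qquad \mathbb E|m(z)|^2=\int\frac{d\sigma(\lambda)}{|z-\lambda|^2}.\tag{4}$$
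*If $m^x$ denotes the value for $T$ re-rooted at $x$, then $f_x=m^x$ solves $(z-G_T)f=\mathbf 1$ pointwise.*

*Proof.* Define $\sigma_N$ by $\int h\,d\sigma_N=N^{-1}\mathbb E\langle\mathbf 1,h(G_N)\mathbf 1\rangle$. Its $k$-th moment is the expected number of walks of length $k$ from a vertex. Classify these walks by their pattern of repeated vertices. This bounds the moment by $c^k(k+1)!$ and shows that it converges to its analogue on $T$. Hence $\sigma_N$ converges, weakly and in moments, to a law $\sigma$ with an exponential moment. Polynomials are therefore dense in $L^2(\sigma)$.

By mass transport, the map $h\mapsto(h(G_T)\mathbf 1)_o$ on polynomials extends to an isometry from $L^2(\sigma)$ into $L^2(\mathbb P)$. Let $m(z)$ be the image of $(z-\lambda)^{-1}$. Its Taylor series provide an almost surely analytic version. For a polynomial $h$,
$$N^{-1}\mathbb E\big\|(z-G_N)^{-1}\mathbf 1-h(G_N)\mathbf 1\big\|^2\longrightarrow\int\big|(z-\lambda)^{-1}-h(\lambda)\big|^2d\sigma ,$$
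and the limit can be made arbitrarily small. So the finite and infinite quantities are approximated by the same function of a bounded neighbourhood. This gives the convergence of the empirical distribution, and it lets local identities pass to the limit.

On the finite graph, $f=(z-G)^{-1}\mathbf 1$ satisfies $(z-G)f=\mathbf 1$. It also satisfies $f_o=(z-G)^{-1}_{oo}(1+\sum_{j\sim o}f'_j)$, where $f'$ is the solution with $o$ deleted. These give the remaining claims. ∎

Set $E=1/\alpha$. Then $P^\varepsilon$ is the law of $E\operatorname{Re}m(E+i\varepsilon E)$. Under the substitution $(V,\mu)=E(g,m)$, the recursions in (2) and (4) at $z=E$ become (1).

### B. Real energies

Let $\Gamma_E=\{z:|\operatorname{Re}z-E|\le\eta,\ 0<\eta\le1\}$, and let $R^N$ be the resolvent of $G_N$. Call $E>0$ *regular* if the following hold.

- **(R1)** $E$ is transcendental. Almost surely $g(z)$ has a finite limit $g(E)$ as $z\to E$ in $\Gamma_E$, and $\mathbb E|g(E)|^{1/2}<\infty$.
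- **(R2)** $\mathbb EY(z)$ and $\eta\,\mathbb E|m(z)|^2$ are bounded on $\Gamma_E$.
- **(R3)** The ratio $|g(E+i\eta)-g(E)|/Y(E+i\eta)$ is tight along some sequence $\eta\downarrow0$.
- **(R4)** $R^N_{11}(E)$ and $R^{N+1}_{11}(E)$ are both tight along some subsequence of $N$.

**Lemma 4.** *Almost every $E>0$ is regular.*

*Proof.* The limits in (R1) exist by Fatou's theorem and Fubini's theorem. The functions in (R2) are Poisson integrals of finite measures, so they are bounded in almost every cone.

Let $f$ be analytic with positive imaginary part, and let $z_0=E_0+i\eta$. Put $h=(f-\operatorname{Re}f(z_0))/\operatorname{Im}f(z_0)$. The harmonic function $\operatorname{Re}\sqrt{-ih}\ge|h|^{1/2}/\sqrt2$ equals $1$ at $z_0$. Therefore
$$\int_{|E-E_0|\le\eta}|h(E)|^{1/2}dE\le C\eta .$$
For these $E$, the Schwarz–Pick lemma confines $h(E+i\eta)$ to a fixed compact subset of the half-plane. Covering a bounded interval $I$, we obtain for all $\eta\le1$
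$$\int_I\left(\frac{|f(E)-f(E+i\eta)|}{\operatorname{Im}f(E+i\eta)}\right)^{1/2}dE\le C_I .$$
Take $f=-g$, take expectations and apply Fatou's lemma to get (R3). With $\eta=1$, the choices $f=-g$ and $f=-R^N_{11}$ give in the same way the moment in (R1) and (R4). ∎

From now on $E$ is regular. The recursions in (2) hold at $z=E$, and $g(E)\neq0$. If $E\notin\Sigma$, then $g(E)$ is almost surely real. If $E\in\Sigma$, the zero–one law gives $Y(E)>0$ almost surely on survival. No finite graph has the eigenvalue $E$.

The vector $u_x=R_{ox}(E)=\prod_{w\in[o,x]}g_w(E)$ has no zero entry and solves $(E-G_T)u=\delta_o$. Let $D\ni o$ be a finite connected set, and let $\Pi$ be the set of its children outside $D$. If $(E-G_T)f=b$ on $D$, summation by parts gives
$$f_o=\sum_{x\in D}u_xb_x+\sum_{x\in\Pi}\big(u_{x^-}f_x-u_xf_{x^-}\big).\tag{5}$$

Let $y=\sum_x|u_x|^2$, the sum in the Simon–Wolff criterion [19]. If $y<\infty$, essential self-adjointness puts $u$ in the domain of $G_T$. Then $R(z)\delta_o=u-(z-E)R(z)u$, and so on $\Gamma_E$
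$$\|R(z)\delta_o\|\le3\sqrt y,\qquad|g(z)-g(E)|\le5\eta y.\tag{6}$$

### C. Two exchangeable trees

Let $H$ be the path $1,2,\dots,8$ with a leaf attached to vertex $6$ [15]. Let $H_+$ and $H_-$ be $H$ rooted at $4$ and at $7$. Deleting either root leaves the characteristic polynomial $z^2(z^2-2)(z^4-4z^2+2)$. Hence $H_+$ and $H_-$ have the same function $g$.

Their roots start $9$ and $7$ walks of length three, respectively. So $\Delta=m(H_+)-m(H_-)$ is a nonzero rational function with rational coefficients, and $\Delta(E)$ is real and nonzero. Since $H$ has no nontrivial automorphism, $H_+$ and $H_-$ are equally likely under the law of $T$.

## IV. Distribution of the centrality in the localized phase

Throughout this section, $E\notin\Sigma$ is regular. Constants may depend on $c$ and $E$, but never on $z$.

For a forest $F$ of rooted trees, let $W$, $M$ and $y(F)$ be the sums of $g$, $m$ and $y$ over its trees. Split $(T_\ell)$ into six independent forests $F_1,\dots,F_6$, each with a Poisson($c/6$) number of trees. Then
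$$g=\frac1{z-\sum_jW_j},\qquad m=\frac{1+\sum_jM_j}{z-\sum_jW_j}.$$

### A. Tuning the root to resonance

We use the following special case of [13, Theorem 1.5].

> Let $S$ be a random matrix in $SL_2(\mathbb R)$ with $\mathbb E\|S\|^a<\infty$ for some $a>0$, whose support generates a Zariski dense subgroup. Let $\nu$ be its stationary law on the projective line $\mathbb R\cup\{\infty\}$. Then there is $a'>0$ such that $\int e^{i\xi x}\chi(x)\,d\nu(x)=O(|\xi|^{-a'})$ for every smooth $\chi$ with compact support in $\mathbb R$.

**Lemma 5.** *There is $p_*>0$ with the following property. For every $B$ there are $\rho>0$ and a finite set $\mathcal C$ of finite forests such that*
$$\mathbb P\big(F_1,F_2\in\mathcal A,\ F_3\in\mathcal C,\ W_1(E)+W_2(E)+W_3(E)\in J\big)\ge\rho|J|$$
*for every interval $J\subset[-B,B]$ and every set $\mathcal A$ with $\mathbb P(F_1\in\mathcal A)\ge1-p_*$.*

It is important that $p_*$ does not depend on $B$.

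*Proof.* Let $\nu$ be the law of $g(E)$ given survival. Condition on survival and single out one infinite $T_\ell$. Then $g=1/(E-W'-g_\ell)$, where $g_\ell$ has law $\nu$ and is independent of the sum $W'$ over the other children. So $\nu$ is stationary for $S(W')$, where
$$S(w)=\begin{pmatrix}0&1\\-1&E-w\end{pmatrix}.\tag{7}$$
The moment condition follows from (R1). Since $W'$ has an atom at every $k/E$, $k\in\mathbb N$, the Zariski closure of the generated group contains every $S(w)$. It therefore contains $S(0)^{-1}S(w)$ and $S(w)S(0)^{-1}$. These are all the upper and lower unipotent matrices, which generate $SL_2(\mathbb R)$.

Choose $0\le\chi\le1$ with $\chi\nu\ne0$. By Li's theorem, some convolution power of $\chi\nu$ has an integrable Fourier transform, and hence a continuous density. Higher powers of $\nu$ thus dominate multiples of Lebesgue measure on arbitrarily long intervals.

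A single vertex has $g=1/E=\alpha$. A star with $k>E^2$ leaves, rooted at its centre, has $g=E/(E^2-k)<0$. Consequently,
$$\text{every real number is within }\alpha\text{ of }W(E)\text{ for some finite forest.}\tag{8}$$
With positive probability, $F_1$ consists of any prescribed finite forest and any prescribed number of infinite trees. So the law of $W_1(E)$ dominates $\rho_1$ times Lebesgue measure on $[-2\alpha,2\alpha]$, for some $\rho_1>0$.

Put $p_*=\alpha\rho_1/4$. After restriction to $\{F_1\in\mathcal A\}$, the absolutely continuous part of this law still has density at least $\rho_1/2$ on that interval, outside a set of measure at most $\alpha/2$. The restricted law of $W_1+W_2$ therefore dominates $\alpha\rho_1^2/4$ times Lebesgue measure on $[-\alpha,\alpha]$. Finally, use (8) to choose $\mathcal C$ so that the corresponding translates of $[-\alpha,\alpha]$ cover $[-B,B]$. ∎

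We also need to pass large values from a child to the root. Write
$$\langle a\rangle=(1+|a|^2)^{1/2},\qquad\hat Y=Y/\langle g\rangle^2,\qquad\hat m=|m|/\langle g\rangle .$$
Let $W'$ and $M'$ be the sums over all children except $\ell$. The inequality $\langle a+b\rangle\le\sqrt2\langle a\rangle\langle b\rangle$ and the recursions give
$$\hat Y\ge\frac{\hat Y_\ell}{2\langle z-W'\rangle^2},\qquad\hat m\ge\frac{\hat m_\ell-|1+M'|}{\sqrt2\langle z-W'\rangle}.\tag{9}$$
Choose $p_0>0$ with $\kappa:=c(1-p_0-cp_0)>1$. Let $\mathcal T$ be a set of trees of probability $p\le p_0$. Let $\mathcal F$ be a set of forests containing $(T_\ell)$ with probability at least $1-p_0$. Counting the configurations with exactly one child in $\mathcal T$, we get
$$\mathbb P\big(\text{for some }\ell,\ T_\ell\in\mathcal T\text{ and the other subtrees form a forest in }\mathcal F\big)\ge\kappa p.\tag{10}$$

### B. Square summability

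**Lemma 6.** *Almost surely, $y<\infty$.*

*Proof.* Otherwise, by the zero–one law, $y=\infty$ almost surely on survival. Let $z=E+i\eta$, with $\eta$ small and in the sequence given by (R3).

*Choice of scale.* Put $p=\min\{p_0,(1-q)/8,p_*/c\}$. Choose $\tau=\tau(\eta)$ with
$$p_1:=\mathbb P(\hat Y>\tau)\le p\le\mathbb P(\hat Y\ge\tau).$$
Since $Y\to0$, we have $\tau\to0$. By (2) and Fatou's lemma, $\hat Y/\eta\to\infty$ on survival. Hence $\tau/\eta\to\infty$.

By (9), (10) and the tightness of $g$, there is $C_0\geq1$ with $\mathbb P(\hat Y\ge\tau/C_0)\ge\max(p,\kappa p_1)$. Therefore
$$\mathbb P(\tau/C_0\le\hat Y\le\tau)\ge p(1-1/\kappa)=:2p'.$$
Call a tree *tame* if $|g(E)|\le B$ and $|g(z)-g(E)|\le B\tau$. By (R3) we can fix $B$ so that $\mathbb P(\hat Y\le\tau,\ T\text{ not tame})\le p'$. Then
$$\mathbb P(T\text{ not tame})\le2p,\qquad\mathbb P(T\text{ tame},\ Y\ge\tau/C_0)\ge p'.$$
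Let $\mathcal A$ be the set of forests with at most $k_0$ trees, all tame. For a large fixed $k_0$, we have $\mathbb P(F_1\in\mathcal A)\ge1-p_*$. Take $\mathcal C$ from Lemma 5 for the bound $E+3B+1$.

*The resonance.* Given $\Lambda$ and $n$, consider the following event.

1. Each of $F_4$ and $F_5$ is a single tame tree with $Y\ge\tau/C_0$.
2. $F_6$ is a single tame tree, with root $o'$ and resolvent $R'=R'(z)$. For the set $D'$ of its vertices within distance $n$ of $o'$,
$$\sum_{x\in D'}|R'_{o'x}|^2\ge\Lambda,\qquad|R'_{xx}|\le\tau^{-1/2}|R'_{o'x}|^2\quad(x\in D').$$
3. $F_1,F_2\in\mathcal A$, $F_3\in\mathcal C$ and $|E-\sum_jW_j(E)|\le\tau$.

As $\eta\to0$, each $R'_{xx}$ has a finite limit and each $R'_{o'x}$ has a nonzero limit. So if $n$ is large and then $\eta$ is small, a copy of $T$ has the properties in item 2 with probability at least $(1-q)/4$. By Lemma 5, the whole event has probability at least $c_1\tau$. On it, $|g(z)|\ge1/(C_1\tau)$. The constants $c_1$ and $C_1$ do not depend on $\Lambda$ or $n$. Put $\delta=1/(2C_0C_1)$.

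*Mass transport.* Each vertex $x$ defines a measure $w\mapsto\eta|R_{xw}|^2$, of total mass $I_x=|\operatorname{Im}R_{xx}|$. Call $w\ne x$ a *fork* for $x$ if two components of $T\setminus\{w\}$ not containing $x$ each have mass at least $\delta I_x$. Any $k$ forks yield $k+1$ disjoint subtrees of such mass. So $x$ has at most $1/\delta$ forks.

Let $x$ send $I_x$ to each of its forks. The expected mass sent by the root is at most $\mathbb EY/\delta$, which is bounded by (R2).

On the event above, take $x\in D'$. Then $R_{xo}=R'_{o'x}g$ and $R_{xx}=R'_{xx}+(R'_{o'x})^2g$. For small $\eta$, it follows that $I_x\le2|R'_{o'x}|^2|g|$. For $j=4,5$, the mass of $F_j$ is
$$|R_{xo}|^2\,Y(F_j)\ge2\delta|R'_{o'x}|^2|g|\ge\delta I_x .$$
Thus $o$ is a fork for $x$, and also $I_x\ge2\delta|R'_{o'x}|^2|g|$. The root receives at least $2\delta\Lambda/(C_1\tau)$ on this event. Its expected received mass is therefore at least $2\delta c_1\Lambda/C_1$. Since $\Lambda$ is arbitrary, this is a contradiction. ∎

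### C. Boundedness of the centrality

**Proposition 7.** $\ \sup_{z\in\Gamma_E}\mathbb E\log^+\hat m(z)<\infty$.

*Proof.* We first prove tightness. Fix $0<p\le p_*/2$. For $z\in\Gamma_E$, choose $t=t(z)$ with
$$\mathbb P(|M_1(z)|>t)\le p\le\mathbb P(|M_1(z)|\ge t).$$
Choose $B$ so that $y(F_1)\le B$ and $|W_1(E)|\le B$ hold together with probability at least $1-p/2$.

Divide the complex plane into six sectors of angle $\pi/3$. For one of them, with probability at least $p/12$, the forest $F_1$ obeys the two bounds by $B$, and $M_1(z)$ lies in that sector and has modulus at least $t$. Require this of each of $F_4,F_5,F_6$. This has probability at least $(p/12)^3$, and gives
$$|M_4+M_5+M_6|\ge3t\cos(\pi/6)\ge\tfrac52t .$$

Now apply Lemma 5 with the bound $E+3B+1$ and with $\mathcal A=\{|M(z)|\le t,\ y(F)\le B\}$. With conditional probability at least $2\rho\eta$, we have
$$F_1,F_2\in\mathcal A,\qquad F_3\in\mathcal C,\qquad\Big|E-\sum_jW_j(E)\Big|\le\eta .$$
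On this event, (6) gives $|z-\sum_jW_j(z)|\le C\eta$. The functions $M$ of the forests in $\mathcal C$ are bounded on $\Gamma_E$, so $|1+\sum_jM_j|\ge t/2-C$. Hence
$$\eta\,\mathbb E|m(z)|^2\ge c_2\,(t/2-C)_+^2 ,$$
with constants that depend on $p$ but not on $z$. By (R2), $t(z)$ is bounded. Since $p$ can be arbitrarily small, $M_1(z)$ is tight over $\Gamma_E$. So is $m(z)$, because $F_1$ is a single tree with positive probability.

By tightness, we can choose $B'$ so that $\mathcal F=\{|z-W|\le B',\ |1+M|\le B'\}$ is admissible in (10) for all $z\in\Gamma_E$. We can also choose $t_0\ge2B'$ with $\mathbb P(\hat m>t_0)\le p_0$ on $\Gamma_E$. Put $C'=2\sqrt2\langle B'\rangle$. For $t\ge t_0$, (9) and (10) give
$$\mathbb P(\hat m>t/C')\ge\kappa\,\mathbb P(\hat m>t).$$
Thus $\mathbb P(\hat m>C'^{\,k}t_0)\le\kappa^{-k}$ for all $k$, uniformly in $z$. ∎

### D. Proof of Theorem 1(i)

*Convergence.* We use Privalov's construction; see [20] for the classical facts involved. The function $f=m/(1+ig)$ is almost surely analytic. Since $\operatorname{Re}(ig)=Y>0$, we have $|f|\le\hat m$. By Proposition 7, the regular energies outside $\Sigma$ are covered by the closed sets
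$$\Big\{E:\ \sup_{\Gamma_E}\mathbb E\log^+|f|\le k\Big\},\qquad k\in\mathbb N .$$
Let $A$ be a compact piece of one of these sets, of diameter at most $1/2$. The set $\Omega=\{z:\operatorname{dist}(\operatorname{Re}z,A)<\operatorname{Im}z<1\}$ is a Jordan domain with rectifiable boundary, and $\mathbb E\log^+|f|\le k$ on it.

Let $\varphi$ map the unit disc conformally onto $\Omega$. The circular means of $\log^+|f\circ\varphi|$ increase with the radius and have expectation at most $k$. So almost surely they are bounded. Then $f\circ\varphi$ is in the Nevanlinna class and has finite nontangential limits almost everywhere.

By the theorem of F. and M. Riesz, $\varphi$ preserves boundary null sets. At a density point of $A$, the boundary has a horizontal tangent, and $\varphi$ preserves angles there by Lindelöf's theorem. Fubini's theorem now shows that, for almost every $E\notin\Sigma$, the limit $m(E)=\lim_{\eta\downarrow0}m(E+i\eta)$ exists and is finite almost surely.

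The recursion in (4) passes to this limit. Since $g(E)$ is real, $\operatorname{Re}m(E)$ obeys the same recursion. Therefore
$$\pi_\alpha=\text{law of }\big(Eg(E),\,E\operatorname{Re}m(E)\big)$$
solves (1), and $P^\varepsilon$ converges to its second marginal.

*Tails.* Apply Lemma 5 with the bound $E+1+\alpha$ and with $\mathcal A=\{|M(E)|\le B_1\}$, for a large $B_1$. Let $B_2$ bound $|M(E)|$ on $\mathcal C$.

There is a finite forest $F$ with $|W(E)|\le\alpha$ and $|1+M(E)|\ge2B_1+B_2+1$. To find it, take either $k$ copies of $H_+$ or $k$ copies of $H_-$, and add the same correcting forest from (8). The two values of $M(E)$ differ by $k\Delta(E)$, so one of them works when $k$ is large.

Require $F_4=F$ and $F_5=F_6=\emptyset$, together with $F_1,F_2\in\mathcal A$ and $F_3\in\mathcal C$. Then $\operatorname{Re}(1+\sum_jM_j)$ has a fixed sign and modulus at least $1$. For $t\ge1$, Lemma 5 places $E-\sum_jW_j$ in either chosen interval, $(0,1/t)$ or $(-1/t,0)$, with probability at least a constant times $1/t$. This gives both tail bounds. ∎

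## V. Breakdown of the cavity equation in the extended phase

Now let $E\in\Sigma$ be regular. A *switch* is a vertex $a\ne o$ such that $T_a$ is isomorphic to $H_+$ or $H_-$. Distinct switches have disjoint subtrees. Given the tree with the types of its switches erased, these types are independent fair signs $\omega_a$. Changing them leaves the Green function outside the switched subtrees unchanged.

For real coefficients $d_j$, put
$$Q_t(d)=\sup_b\mathbb P\Big(\Big|b+\sum_jd_j\omega_j\Big|\le t\Big).$$
If $k$ of the $|d_j|$ exceed $\delta$, the Erdős–Littlewood–Offord inequality [21] gives $Q_t\le C_{t,\delta}k^{-1/2}$. Combining this with the central limit theorem for the case $d_j\to0$, we have
$$\sum_jd_j^2=\infty\quad\Longrightarrow\quad Q_t(d_1,\dots,d_n)\to0.\tag{11}$$

### A. The switches carry infinite variance

A *cavity field* is a family of complex marks $\gamma_x$ on $T$ satisfying
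$$\gamma_x\Big(E-\sum_{w^-=x}\gamma_w\Big)=1 .$$
We require that, given the unmarked tree up to any generation, the marked subtrees rooted in that generation be independent copies of the whole marked tree. The family $g_x(E)$ is one example. The zero–one law and the many-to-one formula apply to these marked trees.

Put $\phi_x=\prod_{w\in[o,x]}\gamma_w$, so that $(E-G_T)\phi=\delta_o$. Define
$$v=\sum_{a\text{ switch}}|\phi_{a^-}|^2 .$$

**Proposition 8.** *For every cavity field, $v=\infty$ almost surely on survival.*

*Proof.* Otherwise the zero–one law gives $v<\infty$ almost surely. On survival, both $v$ and $Y=Y(E)$ are almost surely positive. Call $x$ *good* if
$$v_x\ge\delta\langle\gamma_x\rangle^2\qquad\text{and}\qquad Y_x\ge\delta\langle g_x\rangle^2 .$$
We first show that, for small $\delta>0$, every infinite ray contains infinitely many good vertices.

Consider a descending path $x_0,\dots,x_{L+1}$. For $1\le k\le L$, let $F_k$ be the forest formed by the subtrees of the children of $x_k$ other than $x_{k+1}$. Let $w_k$ and $v(F_k)$ be the sums of $\gamma$ and $v$ over its trees. The values $\psi_k=\phi_{x_k}$ satisfy
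$$\psi_{k-1}+\psi_{k+1}=(E-w_k)\psi_k,\qquad|\psi_0|^2v_{x_1}\ge\sum_{k=1}^Lv(F_k)|\psi_k|^2 .$$
Through the recurrence, the last sum is a Hermitian form in $(\psi_0,\psi_1)$. Its coefficients depend only on the marked forests $F_1,\dots,F_L$.

This form is positive definite if at least two of the forests are infinite. To see this, let $j<k$ be successive indices of infinite forests, and suppose $\psi_j=\psi_k=0$. The intermediate values then lie in the kernel of a Schur complement of $E-G'$, where $G'$ is the adjacency matrix of a finite tree. Since $E$ is transcendental, they vanish. Thus $\psi_j=\psi_{j+1}=0$, and $\psi=0$. The same argument applies with $(g,Y)$ in place of $(\gamma,v)$.

If both forms are at least $\delta$ times the identity, then $x_1$ is good. In the many-to-one formula the forests are independent, and each is finite with probability $q$. So, for small $\delta$, this condition on the forms fails with probability at most $\theta=2(L+1)q^{L-1}$.

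Since $cq<1$, we may fix $L$ with $c^L\theta<1$, and then fix $\delta$. The expected number of paths of length $nL+1$ from the root with no good vertex other than possibly $o$ is at most $c(c^L\theta)^n$. This tends to zero. Applying the conclusion to every descendant subtree proves the claim about rays.

For $n\ge1$, let $D_n$ be the set of $x$ such that $[o,x]$ contains no good vertex of depth at least $n$. It is finite by König's lemma. Its boundary $\Pi_n$ consists of good vertices of depth at least $n$. By (5) and the Cauchy–Schwarz inequality,
$$|\gamma_o-g|^2\le\Big(\sum_{x\in\Pi_n}|\phi_{x^-}|^2\langle\gamma_x\rangle^2\Big)\Big(\sum_{x\in\Pi_n}|u_{x^-}|^2\langle g_x\rangle^2\Big)\le\frac1{\delta^2}\Big(\sum_{x\in\Pi_n}|\phi_{x^-}|^2v_x\Big)\Big(\sum_{x\in\Pi_n}|u_{x^-}|^2Y_x\Big).$$
The last factor equals $Y$, by (2). The factor before it is at most a tail of the convergent series $v$, so it tends to zero. Hence $g=\gamma_o$.

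The same argument applied to $\bar\phi$ gives $g=\bar\gamma_o$. So $g(E)$ is real, which contradicts $E\in\Sigma$. ∎

### B. Proof of Theorem 1(ii)

*There is no solution.* Suppose (1) has a solution. Give the vertices of generation $n$ independent marks $(\gamma,\xi)$ distributed as $\alpha(V,\mu)$. Compute the marks of earlier generations by the recursions for $(g,m)$. These laws are consistent in $n$, so they define a marked infinite tree, as in [22]. Its first marks form a cavity field.

Condition on the tree up to generation $n$ and on the marks of generation $n$, leaving out the types of the switches with $|a|\le n-9$. Since the recursion for $\xi$ is linear,
$$\xi_o=b+\frac{\Delta(E)}2\sum_{|a|\le n-9}\phi_{a^-}\omega_a ,\tag{12}$$
where $b$ and the coefficients are fixed by the conditioning. Let $n\to\infty$. Proposition 8 and (11) give $\mathbb P(|\xi_o|\le t)\le q$ for every $t$. This is impossible for a finite random variable.

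*The regularized centrality diverges.* We claim that $\sum_a(\operatorname{Re}u_{a^-})^2=\infty$ almost surely on survival. Consider the property that
$$\sum_a\big(\operatorname{Re}(e^{i\vartheta}u_{a^-})\big)^2<\infty\quad\text{for some }\vartheta .$$
It passes to every $T_\ell$, with phase $\vartheta+\arg g$. If the claim failed, the property would therefore hold almost surely.

On survival, the phase is then unique modulo $\pi$, by Proposition 8 applied to $g_x(E)$. With positive probability the root has two infinite subtrees. They are independent and identically distributed, and they have the same phase. So the phase is deterministic. It follows that $\arg g\equiv0$ modulo $\pi$ on survival, a contradiction. This proves the claim.

The analogue of (12) for $\operatorname{Re}m(z)$ has coefficients $\frac12\operatorname{Re}(\Delta(z)R_{oa^-}(z))$. Let $\eta\downarrow0$, and then let $n\to\infty$ and use (11). We obtain
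$$\mathbb P\big(|T|=\infty,\ |\operatorname{Re}m(E+i\eta)|\le t\big)\to0\qquad\text{for every }t .$$
On finite trees, $m(E+i\eta)$ converges. This proves the statement about $P^\varepsilon$.

*The unregularized centrality is not tight.* Write $R=R^N(E)$ and $f=R\mathbf 1$, and let $o$ be a uniform vertex. Suppose that $f_o$ is tight. We shall construct a solution of (1). Changing the edge probability by $O(N^{-2})$ costs $o(1)$ in total variation, and we do so freely.

In a finite graph, a switch is an induced copy of $H$ in a component with more than $18$ vertices, joined to the rest by a single edge at its vertex $4$ or $7$. The other endpoint of that edge is its *site*. Distinct switches are disjoint and nonadjacent. Moving the edge between vertices $4$ and $7$ preserves both the set of switches and the probability of the graph.

Let $Z$ count the switches not containing $o$ whose site $j$ has $|R_{oj}|>\delta$. As in (12), $f_o$ is affine in their signs, with coefficients $\frac12\Delta(E)R_{oj}$. Hence
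$$\mathbb P(|f_o|\le t,\ Z\ge k)\le C_{t,\delta}k^{-1/2}.$$
So $Z$ is tight. Since $Z\le N$, we get $\mathbb EZ=o(N)$.

Let $R'$ be the resolvent of the graph on $N$ vertices with a copy of $H_+$ attached at an independent uniform vertex $j$. Counting embeddings in the graph on $N+9$ vertices gives
$$\mathbb EZ\ge\big(c^9e^{-9c}+o(1)\big)N\big(\mathbb P(|R'_{oj}|>\delta)-9/N\big).$$
The term $9/N$ removes the small components. Thus $R'_{oj}\to0$ in probability. The resolvent identity gives $R_{oj}=R'_{oj}(1-g(H_+)R_{jj})$. Therefore $R_{oj}\to0$ in probability along the subsequence in (R4).

Now obtain $G_{N+1}$ by adding a vertex $*$ with neighbour set $\partial$. Marking the new quantities with a tilde, we have for $k\le N$
$$\tilde R_{**}\Big(E-\sum_{i,j\in\partial}R_{ij}\Big)=1,\qquad\tilde f_*=\tilde R_{**}\Big(1+\sum_{i\in\partial}f_i\Big),\tag{13}$$
$$\tilde R_{kk}=R_{kk}+\tilde R_{**}\Big(\sum_{i\in\partial}R_{ki}\Big)^2,\qquad\tilde f_k=f_k+\tilde f_*\sum_{i\in\partial}R_{ki}.\tag{14}$$
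Let $\pi_N$ be the empirical law of the pairs $(R_{kk},f_k)$. Along a further subsequence, it converges in distribution to a random probability law $\pi$ on $\mathbb R^2$. By (14), $\pi_{N+1}$ converges jointly to the same limit.

Given $G_N$, the pairs indexed by $\partial$ are asymptotically a Poisson($c$) number of independent samples from $\pi_N$. By exchangeability, the conditional law of $(\tilde R_{**},\tilde f_*)$ given $\pi_{N+1}$ is $\pi_{N+1}$. The off-diagonal terms in (13) vanish in the limit. So almost every realization of $\pi$, rescaled by $E$, solves (1). This contradicts the first part of the proof. ∎

## VI. Removing the regularization for small α

**Proposition 9.** *For all $E>0$ outside a set of finite Lebesgue measure, almost surely*
$$X:=\sup_xc^{48|x|}|u_x|<\infty .$$

*Proof.* We use negative moments of random matrix products, as in Le Page's method [23]. Let $E$ be large and regular, and define $s>0$ by $E^{-s}=\sqrt q$. Let $W_1,W_2,\dots$ be independent copies of $\sum_\ell g_\ell(E)$, which may be complex. With $S$ as in (7), put
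$$S^{(n)}=S(W_n)\cdots S(W_1),\qquad\beta_n=c^n\sup_{e\in\mathbb C^2,\ \|e\|=1}\mathbb E\|S^{(n)}e\|^{-s}.$$
These numbers are submultiplicative. They are finite by (R1), since $\|S^{-1}\|=\|S\|$.

For $|x|=n$, the matrices along $[o,x^-]$ map $(u_x,u_{x^-})$ to $(g,1)$. The first vector is proportional to $(g_x,1)$. The many-to-one formula therefore gives
$$\mathbb E\sum_{|x|=n}\big(|u_x|/\langle g\rangle\big)^s\le\beta_n .$$
It suffices to find $L=L(c)$ such that $\beta_L\le1/2$ for all large $E$ outside a set of finite measure. Indeed, $s\to0$ as $E\to\infty$, so we then have $\sum_nc^{48sn}\beta_n<\infty$ for large such $E$.

*Step 1: expansion in $1/E$.* Fix $L$. Let $T^*$ be the path $1,\dots,L$, rooted at $1$, with the forest defining $W_k$ attached at $k$. Let $h$ be its function $g$. Let $n_k$ be its number of closed walks of length $2k$ at the root. The odd moments of the spectral measure vanish, so
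$$h(E)=\sum_{k=0}^Ln_kE^{-2k-1}+E^{-2L-2}r(E),\tag{15}$$
where $r$ is the Cauchy transform of a positive measure of mass $n_{L+1}$.

The weak-type inequality gives $|\{E:|r(E)|>t\}|\le Cn_{L+1}/t$. As $\mathbb En_{L+1}<\infty$, it follows that
$$\int_{\mathbb R}\mathbb E\big[|r|^{1/2};\,|r|>1\big]\,dE<\infty .$$
So $\mathbb E|r(E)|^{1/2}\le2$ outside a set of finite measure. The same holds for $r_0$ in the expansion $g=E^{-1}+E^{-2}r_0$. Below, $E\to\infty$ outside these two sets. In particular $\mathbb E|W_k|^{1/2}\to0$.

Let $\mathcal G$ be the event that $|W_k|\le1$ and $n_k\le\sqrt E$ for all $k\le L$, and that $|r|\le\sqrt E$. Its probability tends to one. Also $\mathbb E\|S^{(L)}\|^{2s}$ stays bounded, since $\|S(W)\|\le E+2+|W|$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $o(1)$ to $\beta_L$.

*Step 2: anti-concentration of the walk counts.* We claim that for $0\le j<L$, every value of $(n_1,\dots,n_j)$ has probability at most $C_*q^j$, where $C_*\ge1$ depends only on $c$.

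Let $Z_k$ be the size of generation $k$ of $T^*$. Then $n_k$ is $Z_k$ plus a function of the earlier generations. Given those generations, and for $k<L$, the variable $Z_k$ is distributed as $1+\mathrm{Poisson}(cZ_{k-1})$. Call this transition kernel $p(a,b)$.

Choose an integer $k_*\ge1$ with $(2\pi k_*)^{-1/2}\le q$, and put $\zeta(a)=q^{\min(a,k_*)}$. Then
$$p(a,b)\,\zeta(b)\le q\,\zeta(a).$$
For $b\le k_*$, this follows from $\sum_bp(a,b)q^b=q^{a+1}$. For $b>k_*$, it follows from $p(a,b)\le(2\pi(b-1))^{-1/2}\le q$.

Given the past, a prescribed $n_k$ allows at most one value of $Z_k$. By induction, the expectation of $\zeta(Z_j)$ on the event that $(n_1,\dots,n_j)$ takes a prescribed value is at most $q^{j+1}$. The claim follows with $C_*=q^{1-k_*}$.

*Step 3: the moment.* Let $d$ be the determinant of the tridiagonal matrix with diagonal $E-W_1,\dots,E-W_L$ and off-diagonal entries $-1$. For $e=(e_1,e_2)$, the second coordinate of $S^{(L)}e$ is $d\,(e_2-he_1)$. On $\mathcal G$, Gaussian elimination gives $|d|\ge(E-2)^L$ and $|h|\le1/(E-2)$. Hence
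$$\|S^{(L)}e\|\ge\max\big\{(E-2)^L|e_2-he_1|,\ (E+3)^{-L}\big\}.$$

Suppose that $\mathcal G$ holds and $|e_2-he_1|\le E^{-2j-2}$, with $0\le j<L$. Then $|e_1|\ge1/2$, so $h$ lies in a fixed disc of radius $2E^{-2j-2}$. By (15), two realizations in $\mathcal G$ with different $(n_1,\dots,n_j)$ have values of $h$ at least $\frac12E^{-2j-1}$ apart. For large $E$, this event therefore determines $(n_1,\dots,n_j)$. By Step 2, its probability is at most $C_*q^j$.

Split the expectation according to the thresholds $E^{-2},E^{-4},\dots,E^{-2L}$ for $|e_2-he_1|$. Using $E^{-s}=\sqrt q$, we find
$$\limsup\beta_L\le c^L\Big(q^{L/2-1}+\sum_{j=0}^{L-2}C_*q^j\,q^{L/2-j-2}+C_*q^{L-1}q^{-L/2}\Big)\le C_*q^{-2}(L+1)(c\sqrt q)^L .$$
By (3), this is less than $1/2$ for large $L$. ∎

*Proof of Theorem 2.* Take $E$ as in Proposition 9. Then $u\in\ell^1\subset\ell^2$. By (2) and (6), $Y(z)\le9\eta y$, so $E\notin\Sigma$. Discard the null set where Theorem 1 fails.

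Let $T^{(n)}$ be $T$ cut at depth $n$, with resolvent $R^{(n)}$. For a symmetric matrix of size $k$, the resolvent norm exceeds $t$ on a set of energies of measure at most $2k/t$. Summing these bounds, we may discard a further null set and assume
$$\mathbb P(\|R^N(E)\|>N^3)\to0,\qquad\mathbb P(\|R^{(n)}(E)\|>c^{2n})\to0 .$$
Let $Z_n$ now be the size of generation $n$ of $T$. If $(E-G_T)f=b$ on $\{|x|\le n\}$, then (5) gives
$$\Big|f_o-\sum_{|x|\le n}u_xb_x\Big|\le2Xc^{-48n}Z_{n+1}\max_{|x|\le n+1}|f_x| .\tag{16}$$

*Identification of the limit.* Take $f_x=m^x(E+i\eta)$, for which $b=\mathbf 1-i\eta f$. Mass transport, (R2) and $\mathbb EZ_n^2=O(c^{2n})$ give
$$\mathbb E\sum_{|x|=n}|f_x|=\mathbb E\big[Z_n|m|\big]\le Cc^n\eta^{-1/2}.$$
So the right side of (16) tends to zero as $n\to\infty$. Also, $\eta\sum_x|u_xf_x|\to0$ in probability as $\eta\downarrow0$. Therefore $m(E)=\sum_xu_x$, which is real.

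*The finite graph.* Take $n=\lfloor\log N/(8\log c)\rfloor$. The ball of radius $n+1$ has expected size $O(N^{1/8})$. The usual breadth-first exploration therefore couples the balls around two uniform vertices with those of two independent copies of $T$, with probability tending to one.

Apply (16) to $f=R^N(E)\mathbf 1$. With high probability $\|f\|_\infty\le N^{7/2}$ and $Z_{n+1}\le N^{1/4}$, while $c^{-48n}=O(N^{-6})$. So the two entries of $\mathbf K_s=Ef$ converge jointly to independent copies of $Em(E)$. This gives the convergence in probability of the empirical distribution.

*The iteration.* The $n$-th iterate of (1) from $(1,1)$ is the law of $E\big(R^{(n)}_{oo},(R^{(n)}\mathbf 1)_o\big)$. Apply (16) at depth $n-1$ to $f=R^{(n)}\delta_o$ and to $f=R^{(n)}\mathbf 1$. With high probability $\|f\|_\infty\le c^{3n}$ in both cases. So the pair converges in probability to $E(g(E),m(E))$. ∎

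## VII. Conclusions and Outlook

For supercritical Erdős–Rényi networks and almost every $\alpha$, the cavity equation of [2] is solvable exactly when $1/\alpha$ is outside the extended phase. The condition $\alpha\lambda_{\max}<1$ is thus replaced, in the limit, by a condition on the type of the spectrum. In the localized phase, the limit law takes both signs and has no mean, although the degrees are Poisson. This does not conflict with the simulations in [2]: we give no useful lower bound on the constant in the tails, which may be extremely small.

Three questions remain. First, we proved convergence without regularization only for the values of $\alpha$ in Theorem 2, and not throughout the localized phase. Second, we have not located the boundary of $\Sigma$, nor claimed that solutions of (1) are unique. Third, the proofs use finite subtrees both to tune resonances and to build switches. Scale-free ensembles of minimum degree three, which are also considered in [2], would need a substitute for them.
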